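# Payment Equivalence for LLM Fine-tuning with Finite-Precision Reward Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When one large language model (LLM) is fine-tuned for several groups, payments can make the groups report their reward models truthfully. Sun et al. showed that these payments are unique, up to a term independent of the payer's report, for continuous training rules that admit a neutral report. Their theorem uses real-valued rewards and exact incentive compatibility. We remove both conditions on the training rule and determine how far uniqueness survives without the two idealizations. Suppose that rewards are multiples of $1/N$, groups have size at most $\bar w$, and a misreport gains at most $\epsilon\le\bar w$. If rewards are normalized by their maximum, the largest possible gap between two payment rules is $\Theta(\sqrt{\bar w\epsilon}+\bar w/N)$, independently of the number $m$ of responses. Earlier estimates either grow linearly in $m$ or decay only as $N^{-1/2}$. If rewards are normalized by their sum, the second term gains a factor $1+\ln\min\{m,N\}$, which is also tight. Finally, for reward classes that are merely $\delta$-dense, the worst-case gap is $\Theta(\sqrt{\bar w\epsilon}+\bar w\sqrt\delta)$ when $m$ is large.

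## 1 Introduction

Reinforcement learning from human feedback (RLHF) adapts an LLM to preferences described by a reward model. When several groups share one fine-tuned model, each may distort its reward model or its size to pull the outcome its way. Sun et al. [1] formalized this situation as the *RLHF Game*. They showed that an affine maximizer payment makes regularized welfare maximization dominant-strategy incentive compatible (DSIC).

Their central structural result says that the provider has essentially no other choice. By [1, Theorem 4.9], an implementable training rule satisfies *payment equivalence* under two conditions: the rule is continuous, and each group has a neutral reward model under which its reported size does not affect training. Any two DSIC payments then differ by a term independent of the payer's report.

The proof takes arbitrarily many, arbitrarily small steps between two reports. This is impossible when rewards have finite precision. It also breaks down when incentives are approximate, as they are after inexact training, because every step contributes an error. We therefore ask how far apart two payment rules can be in these cases. The number $m$ of responses is exponential in the response length, so a useful bound must stay small as $m$ grows. *We determine the answer up to absolute constants, for arbitrary training rules and for both reward normalizations of [1].*

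Our contributions are the following.

1. *Every implementable training rule satisfies payment equivalence (Corollary 4.3).* Under $\epsilon$-DSIC, the largest gap is $4\sqrt{\bar w\epsilon}+O(\epsilon)$ (Proposition 4.2). This part uses a classical argument and serves as our baseline.
2. *We find the optimal gap for finite-precision rewards (Theorems 4.4 and 4.5).* These are our main results. The gap has no dependence on $m$ under maximum normalization, whereas summation normalization costs exactly one logarithmic factor.
3. *Density of the reward class gives only a square-root rate (Theorem 4.6).* Thus the faster rates depend on the structure of the grid.
4. *The affine maximizer payment remains nearly unique after inexact training (Corollary 4.7).*

The table lists the worst-case gaps for $0\le\epsilon\le\bar w$. All implied constants are absolute.

| Reward class | Maximum normalization | Summation normalization |
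|---|---|---|
| All reward models | $4\sqrt{\bar w\epsilon}+O(\epsilon)$ | $4\sqrt{\bar w\epsilon}+O(\epsilon)$ |
| Multiples of $1/N$ | $\Theta\big(\sqrt{\bar w\epsilon}+\frac{\bar w}{N}\big)$ | $\Theta\big(\sqrt{\bar w\epsilon}+\frac{\bar w}{N}(1+\ln\min\{m,N\})\big)$ |
| Worst $\delta$-dense class, small $\delta$, large $m$ | $\Theta(\sqrt{\bar w\epsilon}+\bar w\sqrt\delta)$ | $\Theta(\sqrt{\bar w\epsilon}+\bar w\sqrt\delta)$ |

**Related Work.** Exact payment equivalence is classical on convex or smoothly connected type spaces [2, 3, 4]. Chung and Olszewski [5] weakened the connectivity requirement for lotteries over finitely many outcomes. Corollary 4.3 also follows from these results once one notices that the type space of [1] is convex modulo constant rewards. Heydenreich et al. [6] characterized payment equivalence through shortest paths, and Kos and Messner [7] described the extremal payments when it fails. These descriptions apply to a given rule and leave the size of the gap to be estimated.

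The closest quantitative work is that of Ford [8] on the diameter of the set of Kantorovich potentials. For quadratic cost, these potentials correspond to exactly DSIC payments. Ford obtains a bound of order $\sqrt\delta$ for domains within distance $\delta$ of a regular connected set [8, Theorem 1.5]. For a box grid of mesh $\delta$ in $\mathbb R^d$ with target set $\mathcal Y$, he obtains $2d\operatorname{diam}(\mathcal Y)\,\delta$ [8, Theorem 1.7]. Under maximum normalization, these two arguments give a gap of order $\bar w\min\{N^{-1/2},m/N\}$. Theorem 4.4 replaces this by the optimal $\bar w/N$ and also allows approximate incentives.

**Paper Organization.** Sections 2 and 3 set up the model and define the payment gap. Section 4 states the results and explains the ideas behind them. Section 5 lists open questions. The appendices contain further related work and all proofs.

## 2 Preliminaries

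**Large Language Models.** As in [1], we fix a prompt and let $T^*$ be the finite set of responses, with $m=|T^*|\ge2$. A model $\mathrm{LLM}_\theta$ is a probability vector on $T^*$, and every probability vector is realized by some $\theta\in\Theta$. For a vector or function $u$, write $\operatorname{osc}(u)=\sup u-\inf u$. Any two probability vectors $\pi,\pi'$ satisfy $|\langle\pi-\pi',u\rangle|\le\operatorname{osc}(u)$.

**Reward Modeling.** A reward model is a non-negative vector $\mathrm{rm}\in\mathbb R^{T^*}$. *Maximum normalization* requires $\max_x\mathrm{rm}(x)=1$, and *summation normalization* requires $\sum_x\mathrm{rm}(x)=1$. In either case, $\mathcal R$ is the set of all normalized reward models. For an integer $N\ge1$, the *grid* is
$$\mathcal R_N=\{\mathrm{rm}\in\mathcal R:\ N\,\mathrm{rm}(x)\in\mathbb Z\text{ for all }x\}.$$
A class $\mathcal C\subseteq\mathcal R$ is *$\delta$-dense* if every element of $\mathcal R$ is within $\ell_\infty$ distance $\delta$ of an element of $\mathcal C$. Statements that name no normalization hold for both.

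## 3 Formulation of the RLHF Game

We use the game of [1], with reward models restricted to a class $\mathcal C\subseteq\mathcal R$. The original game is the case $\mathcal C=\mathcal R$.

There are $n$ groups. Group $i$ has a private type $t_i=(\mathrm{rm}_i,w_i)\in\mathcal C\times\mathcal W$, where $\mathcal W\subseteq\{1,\dots,\bar w\}$ is the set of possible sizes. Its valuation of a model $\theta$ is $w_i\langle\mathrm{LLM}_\theta,\mathrm{rm}_i\rangle$, and its utility is this valuation minus its payment. A mechanism consists of a training rule and a payment rule,
$$\psi:(\mathcal C\times\mathcal W)^n\times\Theta\to\Theta,\qquad p:(\mathcal C\times\mathcal W)^n\times\Theta\to\mathbb R^n,$$
whose last argument is the initial model $\theta_{\rm init}$. We impose no regularity on either rule.

**Definition 3.1.** A mechanism $(\psi,p)$ is *$\epsilon$-DSIC* if no group can raise its utility by more than $\epsilon$ by misreporting within $\mathcal C\times\mathcal W$, whatever its type, the other reports and $\theta_{\rm init}$. DSIC means $0$-DSIC. The rule $\psi$ is *implementable* if $(\psi,p)$ is DSIC for some $p$.

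**Definition 3.2 (Payment Gap).** The *gap* between payment rules $p$ and $p'$ is
$$\sup_{i,\ t_{-i},\ \theta_{\rm init}}\operatorname{osc}\big(p_i'(\cdot,t_{-i},\theta_{\rm init})-p_i(\cdot,t_{-i},\theta_{\rm init})\big).$$
For fixed $\bar w$, let $\Delta(\mathcal C,\epsilon)$ be the supremum of the gap over all $n$, $\mathcal W$, $\psi$, $p$ and $p'$ such that both $(\psi,p)$ and $(\psi,p')$ are $\epsilon$-DSIC.

An implementable rule satisfies payment equivalence exactly when any two of its DSIC payments have gap zero. Throughout, we assume $0\le\epsilon\le\bar w$, since valuations lie in $[0,\bar w]$.

## 4 Payment Equivalence in the RLHF Game

We first treat real-valued rewards, then grids, and then general dense classes. The last subsection applies the bounds to the affine maximizer payment.

### 4.1 Equivalence without Continuity

Fix two $\epsilon$-DSIC mechanisms $(\psi,p)$ and $(\psi,p')$, a group $i$, the other reports and $\theta_{\rm init}$. For a type $t=(\mathrm{rm},w)$ of group $i$, let $\pi(t)$ be the probability vector of the trained model, and put
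$$y(t)=w\,\mathrm{rm},\qquad h(t)=p_i'(t)-p_i(t).$$
A *path* is a sequence $t^0,\dots,t^L$ of types. Write $\pi_k=\pi(t^k)$ and $u_k=y(t^k)-y(t^{k-1})$, with $u_0=u_{L+1}=0$. The *cost* of the path is
$$\sum_{k=1}^L\langle\pi_k-\pi_{k-1},u_k\rangle=\sum_{k=0}^L\langle\pi_k,u_k-u_{k+1}\rangle,\tag{1}$$
where the equality is summation by parts. The next lemma is the standard chain inequality [6, 9], also used in [1, 8], with an error term added.

**Lemma 4.1.** *Every path satisfies $|h(t^L)-h(t^0)|\le\mathrm{cost}+2L\epsilon$. Cost is additive under concatenation and unchanged by reversal. If $u_1,\dots,u_L$ all equal one vector $u$ up to constant vectors, the cost is at most $\operatorname{osc}(u)$.*

Modulo constant vectors, any two types are joined by a segment of types, even if their sizes differ. Following this segment gives the baseline estimate.

**Proposition 4.2.** *Let $\mathcal C$ be $\delta$-dense, with $\delta\ge0$, and let $\epsilon'=\epsilon+2\bar w\delta$. Then $\Delta(\mathcal C,\epsilon)\le4\sqrt{\bar w\epsilon'}+2\epsilon'$. Moreover,*
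$$4\sqrt{\bar w\epsilon}\le\Delta(\mathcal R,\epsilon)\le4\sqrt{\bar w\epsilon}+2\epsilon.$$

Setting $\epsilon=0$ removes both conditions from [1, Theorem 4.9].

**Corollary 4.3.** *On $\mathcal R\times\mathcal W$, every implementable training rule satisfies payment equivalence.*

### 4.2 Reward Models of Finite Precision

On the grid, Proposition 4.2 gives only the rate $N^{-1/2}$, because a rounded segment incurs a rounding error at every step. Moving one coordinate at a time avoids rounding, but it may incur a cost for each of the $m$ coordinates. Our main theorem avoids both losses.

**Theorem 4.4.** *Under maximum normalization, every class with $\mathcal R_N\subseteq\mathcal C\subseteq\mathcal R$ satisfies*
$$\Delta(\mathcal C,\epsilon)\le\frac{7\bar w}{N}+51\sqrt{\bar w\epsilon}.$$
*Conversely, for all $m\ge2$ and $N\ge1$,*
$$\Delta(\mathcal R_N,\epsilon)\ge\max\Big\{\frac{\bar w}{N},\ 4\sqrt{\bar w\epsilon}\Big\}.$$

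For example, with $b$-bit rewards ($N=2^b$), the DSIC payments of any training rule have gap at most $7\bar w\,2^{-b}$, for any vocabulary and response length. Since $\mathcal C$ only has to contain the grid, standard binary floating-point formats are covered too.

The idea comes from the right-hand side of (1). Since $\pi_k\ge0$, a coordinate contributes positively only when its velocity decreases, for instance when it starts to fall. The contribution is weighted by the probability that the model gives to that response. We therefore let coordinates start at independent random times. The training rule sees only the current report, so it cannot concentrate on the coordinates that move next.

This works only while a constant fraction of the coordinates is still waiting. To move all of them, we use three phases. First, a random half falls to $0$ at random times. Second, this half rises to $1$ together. Third, the other half rises to $1$ at random times. Read backwards, the third phase is again the fall of a random half. Each phase has bounded expected cost, and the path ends at the constant reward.

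Under summation normalization there is no room for this construction, and the answer changes.

**Theorem 4.5.** *Under summation normalization, let $\kappa=\min\{m,N\}$. Every class with $\mathcal R_N\subseteq\mathcal C\subseteq\mathcal R$ satisfies*
$$\Delta(\mathcal C,\epsilon)\le\frac{(4\ln\kappa+21)\,\bar w}{N}+66\sqrt{\bar w\epsilon}.$$
*Conversely, for all $m\ge2$ and $N\ge1$,*
$$\Delta(\mathcal R_N,\epsilon)\ge\max\Big\{\frac{\bar w}{N},\ \frac{\bar w\ln\kappa}{N},\ 4\sqrt{\bar w\epsilon}\Big\}.$$

For the upper bound, we drain all reward into one response. We always start draining the waiting responses to which the current model gives the least probability, and this produces a harmonic sum. The logarithm is attained by the rule that outputs the uniform distribution on the responses with positive reported reward.

### 4.3 Insufficiency of Density

One might expect these rates to hold for any class that approximates $\mathcal R$ as well as the grid does. They do not, even under exact DSIC.

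**Theorem 4.6.** *Let $0<\delta\le1/64$. Assume $m\ge12/\delta$ under summation normalization, or $m\ge4e^{2+8/\delta}$ under maximum normalization. Then some $\delta$-dense class $\mathcal C$ satisfies*
$$\Delta(\mathcal C,0)\ge\frac{\bar w\sqrt\delta}{200}.$$

The class $\mathcal R$ is itself $\delta$-dense, and $\Delta$ is non-decreasing in $\epsilon$. Hence Theorem 4.6 and Proposition 4.2 give the last row of the table.

The proof constructs two $\delta$-dense classes and a DSIC mechanism in which every misreport from one class into the other loses $\Omega(\bar w\delta)$. We arrange the two classes in alternating layers of width $\sqrt\delta$. The payment can then rise by $\Omega(\bar w\delta)$ at each of $\Omega(1/\sqrt\delta)$ layer boundaries.

### 4.4 Affine Maximizer Payment

The SW-Max rules of [1] maximize
$$\mathrm{ASW}(\theta)=\sum_{j=1}^n w_j\langle\mathrm{LLM}_\theta,\mathrm{rm}_j\rangle-D_f(\mathrm{LLM}_\theta\,\|\,\mathrm{LLM}_{\theta_{\rm init}}),$$
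where $D_f$ is an $f$-divergence. Let $\mathrm{ASW}_{-i}$ be this expression without the $i$-th summand. If $\theta$ is the trained model and $\theta_{-i}$ is a model of finite divergence trained without group $i$'s report, the affine maximizer payment is
$$p_i^{AFF}=\mathrm{ASW}_{-i}(\theta_{-i})-\mathrm{ASW}_{-i}(\theta).$$

**Corollary 4.7.** *Suppose that $\psi$ always maximizes $\mathrm{ASW}$ up to an additive error $\epsilon$, and that $(\psi,p)$ is $\epsilon$-DSIC. Then there are functions $g_i$ such that, on every input,*
$$\big|p_i-p_i^{AFF}-g_i(t_{-i},\theta_{\rm init})\big|\le\tfrac12\Delta(\mathcal C,\epsilon).$$
*If $p$ is also non-negative and $\mathcal C$ contains the constant reward model, then $p_i\ge p_i^{AFF}-\Delta(\mathcal C,\epsilon)-\epsilon$.*

For $\mathcal C=\mathcal R$ and $\epsilon=0$, this gives Corollary 4.10 and the first part of Theorem 4.11 of [1] without continuity.

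## 5 Conclusion and Future Work

Payment equivalence in the RLHF Game needs no condition on the training rule beyond implementability. Under finite precision and approximate incentives, it holds up to an error that we have determined within absolute constants. This error stays small however many responses there are.

Three questions remain. First, the optimal constants in Theorems 4.4 and 4.5 are unknown. Second, our example for the logarithm in Theorem 4.5 is not built from an $f$-divergence, and we do not know whether SW-Max rules avoid that factor. Third, it would be useful to know which reward classes given by neural networks behave like grids, and which behave like the classes of Theorem 4.6.

## Limitation

The upper bounds hold for every training rule and every set $\mathcal W$ of sizes. The lower bounds are worst-case statements, proved with particular implementable rules and $\mathcal W=\{\bar w\}$. A specific rule, or a richer set of sizes, may have a smaller gap.

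## A Further Related Work

Crowell and Tran [10] study incentive compatible payments through tropical geometry. Prasad et al. [11] optimize the revenue of efficient mechanisms on type spaces that need not be connected. Balseiro et al. [12] study the revenue gained by relaxing incentive compatibility.

The random starting times in Lemma C.1 are similar in spirit to the perturbations used in online learning [13]. The draining procedure in the proof of Theorem 4.5 is list scheduling [14], with the order determined by the training rule.

## B Omitted Proofs in Section 4.1

**Proof of Lemma 4.1.** Let $t,t'$ be two types. Apply $\epsilon$-DSIC to type $t$ under $p'$, and to type $t'$ under $p$:
$$p_i'(t)-p_i'(t')\le\langle\pi(t)-\pi(t'),y(t)\rangle+\epsilon,$$
$$p_i(t')-p_i(t)\le\langle\pi(t')-\pi(t),y(t')\rangle+\epsilon.$$
Adding these inequalities, and then exchanging $t$ and $t'$, gives
$$|h(t)-h(t')|\le\langle\pi(t)-\pi(t'),y(t)-y(t')\rangle+2\epsilon.$$
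Summing along the path proves the first claim. Additivity and invariance under reversal follow from the left-hand side of (1). Finally, differences of probability vectors are orthogonal to constant vectors. Under the last hypothesis, the cost therefore telescopes to $\langle\pi_L-\pi_0,u\rangle\le\operatorname{osc}(u)$. ∎

**Convention for lower bounds.** All our examples have one group, of known size $1$. Multiplying the size, the payments and the incentive error by $\bar w$ gives the general case. The *loss* of a misreport is the truthful utility minus the utility of that misreport.

**Lemma B.1.** *Fix distinct responses $x_1,x_2$, and put $\tau(\mathrm{rm})=\mathrm{rm}(x_1)-\mathrm{rm}(x_2)\in[-1,1]$. Let the quadratic mechanism output $x_1$ and $x_2$ with probabilities $(1+\tau)/2$ and $(1-\tau)/2$, and charge $\tau^2/4$. A type with value $\tau$ that makes a report with value $\tau'$ loses $(\tau-\tau')^2/4$.*

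*Proof.* Its utility is $\frac12(\mathrm{rm}(x_1)+\mathrm{rm}(x_2))+\tau\tau'/2-\tau'^2/4$. Subtract this from the same expression at $\tau'=\tau$. ∎

**Proof of Proposition 4.2.** The upper bound increases with $\bar w$, so we may replace $\bar w$ by $\max\mathcal W$. Take types $t,t'$ and an integer $K\ge1$, and put
$$y_k=y(t)+\tfrac kK\big(y(t')-y(t)\big),\qquad 0\le k\le K.$$
Each $y_k$ is non-negative. Its maximum or its sum, according to the normalization, is at most $\bar w$. Adding a suitable non-negative constant vector therefore turns $y_k$ into $\bar w\,\mathrm{rm}^k$ with $\mathrm{rm}^k\in\mathcal R$.

For $0<k<K$, let $t^k$ have size $\bar w$ and a reward model in $\mathcal C$ within distance $\delta$ of $\mathrm{rm}^k$. Set $t^0=t$ and $t^K=t'$. Up to a constant vector, each increment equals $(y(t')-y(t))/K$ plus an error of oscillation at most $4\bar w\delta$. Since $\operatorname{osc}(y(t')-y(t))\le2\bar w$, telescoping as in Lemma 4.1 gives
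$$|h(t')-h(t)|\le\frac{2\bar w}{K}+4K\bar w\delta+2K\epsilon=\frac{2\bar w}K+2K\epsilon'.$$
If $\epsilon'>0$, take $K=\lceil\sqrt{\bar w/\epsilon'}\rceil$. If $\epsilon'=0$, let $K\to\infty$. This proves the upper bounds, and with them Corollary 4.3.

For the lower bound, use the training rule of Lemma B.1 with the two payments $\tau^2/4\pm\sqrt\epsilon\,\tau$. A misreport with $d=|\tau-\tau'|$ gains at most $\sqrt\epsilon\,d-d^2/4\le\epsilon$. The payments differ by $2\sqrt\epsilon\,\tau$, and $\tau=\pm1$ at the indicator vectors of $x_1$ and $x_2$. Their gap is thus $4\sqrt\epsilon$. ∎

## C Omitted Proofs in Section 4.2

Both upper bounds use the parameters
$$s=\max\big\{1,\lceil N\sqrt{\epsilon/\bar w}\,\rceil\big\},\qquad K=\lceil N/s\rceil.$$
Since $\epsilon\le\bar w$, we have
$$\frac{\bar ws}{N}\le\frac{\bar w}N+\sqrt{\bar w\epsilon},\qquad\epsilon\le\sqrt{\bar w\epsilon},\qquad K\epsilon\le2\sqrt{\bar w\epsilon}.\tag{2}$$
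On a path of grid points with a fixed size $w$, we represent a reward model by the integer vector $z=N\,\mathrm{rm}$. We then measure increments and costs in *grid units* of $w/N$.

**Lemma C.1 (Random Descent).** *Let $0\le b\le c\le N\mathbf 1$ be integer vectors. Assign an arbitrary probability vector $\pi(z)$ to every integer vector $z$ with $b\le z\le c$. Draw independent labels $\sigma_x$, $x\in T^*$, uniformly from $\{1,\dots,2K\}$. For $0\le k\le2K$, put*
$$z_k(x)=\begin{cases}\max\{b(x),\ c(x)-s(k-\sigma_x+1)\}&\text{if }\sigma_x\le\min\{k,K\},\\ c(x)&\text{otherwise.}\end{cases}$$
*This path starts at $c$. Its endpoint equals $b(x)$ where $\sigma_x\le K$, and $c(x)$ elsewhere. Its expected cost is at most $s\ln2$ grid units.*

*Proof.* The description of the endpoint follows from $sK\ge N$.

If $\sigma_x>K$, coordinate $x$ never moves. Otherwise its increments $u_k(x)$ vanish for $k<\sigma_x$. From $k=\sigma_x$ onwards they are non-decreasing and lie in $[-s,0]$. Hence
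$$u_k(x)-u_{k+1}(x)\le s\,\mathbb I\{\sigma_x=k+1\le K\}\qquad(0\le k\le2K).$$
Since $\pi(z_k)\ge0$, equation (1) gives
$$\mathrm{cost}\le s\sum_{k=0}^{K-1}\sum_x\pi(z_k)(x)\,\mathbb I\{\sigma_x=k+1\}.$$

Let $\mathcal F_k$ be generated by the variables $\min\{\sigma_x,k+1\}$, $x\in T^*$. It determines $z_k$, and hence $\pi(z_k)$. By independence of the labels,
$$\Pr(\sigma_x=k+1\mid\mathcal F_k)\le\frac1{2K-k}.$$
The entries of $\pi(z_k)$ sum to one, so
$$\mathbb E[\mathrm{cost}]\le s\sum_{k=0}^{K-1}\frac1{2K-k}\le s\int_K^{2K}\frac{d\xi}\xi=s\ln2.\qquad∎$$

**Proof of Theorem 4.4.**

*Upper bound.* Fix a size $w$ and a grid point $z$. Let $J=\{x:z(x)<N\}$. By maximum normalization, some coordinate lies outside $J$. All coordinates outside $J$ will stay equal to $N$, so every vector below is a valid grid point.

Draw labels $\sigma_x$ as in Lemma C.1, and let $S=\{x\in J:\sigma_x\le K\}$. Obtain $z^-$ and $z^+$ from $z$ by setting the coordinates in $S$ to $0$ and to $N$, respectively. We join $z$ to $N\mathbf 1$ in three phases.

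1. **From $z$ to $z^-$.** Apply Lemma C.1 with $c=z$, and with $b$ equal to $0$ on $J$ and to $N$ elsewhere. This path has $2K$ steps and expected cost at most $s\ln2$.

2. **From $z^-$ to $z^+$.** Start at $z^+$ and lower all coordinates in $S$ together by $s$ per step, stopping at $0$. This reaches $z^-$ in $K$ steps. We have $u_0-u_1\le s\mathbf 1$ and $u_k-u_{k+1}\le0$ for $k\ge1$, so the cost is at most $s$ by (1). Reverse this path.

3. **From $z^+$ to $N\mathbf 1$.** Apply Lemma C.1 with $c=N\mathbf 1$, $b=z$ and the labels $2K+1-\sigma_x$, which are again independent and uniform. The endpoint equals $z(x)$ where $\sigma_x>K$ and $N$ elsewhere, so it is $z^+$. Reverse this path. It has $2K$ steps and expected cost at most $s\ln2$.

The phases share their labels, but linearity of expectation needs no independence between them. Some choice of labels therefore gives a path of $5K$ steps with cost at most $(1+2\ln2)s\le\frac52s$ grid units.

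Now take any $\mathrm{rm}\in\mathcal C$. Rounding its entries down to multiples of $1/N$ gives a grid point, and this single step costs at most $\bar w/N$. By Lemma 4.1,
$$|h(\mathrm{rm},w)-h(\mathbf 1,w)|\le\Big(\frac52s+1\Big)\frac{\bar w}N+(10K+2)\epsilon.$$
The step from $(\mathbf 1,w)$ to $(\mathbf 1,w')$ has a constant increment, so $|h(\mathbf 1,w)-h(\mathbf 1,w')|\le2\epsilon$. Using (2), we conclude that
$$\operatorname{osc}(h)\le(5s+2)\frac{\bar w}N+(20K+6)\epsilon\le\frac{7\bar w}N+51\sqrt{\bar w\epsilon}.$$

*Lower bound.* The grid contains the indicator vectors of $x_1$ and $x_2$, so the example in the proof of Proposition 4.2 still has gap $4\sqrt\epsilon$.

Next, use the same training rule with the payments $\tau^2/4\pm\tau/(4N)$. On the grid, $d=|\tau-\tau'|$ is either $0$ or at least $1/N$. A misreport therefore gains at most $d/(4N)-d^2/4\le0$. Both payments are DSIC, and their gap is $1/N$. ∎

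**Proof of Theorem 4.5.**

*Upper bound.* Fix a response $x_0$, and let $z^\circ$ be the grid point with all $N$ units on $x_0$. Fix a size $w$ and a grid point $z$. We join $z$ to $z^\circ$ in two stages.

**Stage 1.** Make $K$ equal steps, each of which moves $\lfloor z(x)/K\rfloor$ units from every $x\ne x_0$ to $x_0$. One step moves at most $N/K\le s$ units in total, so its increment has oscillation at most $2s$. By Lemma 4.1, the stage costs at most $2s$. Afterwards, every $x\ne x_0$ holds fewer than $K$ units.

**Stage 2.** Initially, call each $x\ne x_0$ with a positive entry *waiting*, and let no response be *active*. Repeat the following until $z^\circ$ is reached.

- Activate waiting responses until $s$ responses are active or none is waiting. Choose those with the smallest probability under the model trained at the current point of the path.
- In one step, move one unit from every active response to $x_0$. Responses that reach zero cease to be active.

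The number of active responses in a step is non-increasing over time. At most $N/s\le K$ steps have $s$ active responses. Once a step has fewer, nothing is waiting, and the process ends within $K$ steps. Thus this stage has at most $2K$ steps.

We bound its cost by the right-hand side of (1). For $x_0$, the term with $k=0$ is non-positive. The differences $u_k(x_0)-u_{k+1}(x_0)$ with $k\ge1$ are non-negative and sum to $u_1(x_0)\le s$. Hence $x_0$ contributes at most $s$.

For $x\ne x_0$, the difference $u_k(x)-u_{k+1}(x)$ equals $1$ if $x$ is activated at the $k$-th point, and is non-positive otherwise. Suppose that $j\ge1$ of $\ell$ waiting responses are activated at that point. They are the $j$ least likely among the $\ell$, so their total probability under $\pi_k$ is at most
$$\frac j\ell\le\frac1\ell+\frac1{\ell-1}+\dots+\frac1{\ell-j+1}.$$
At most $\kappa$ responses wait initially. These contributions therefore sum to at most $\sum_{\ell=1}^\kappa1/\ell\le1+\ln\kappa$.

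The two stages have at most $3K$ steps in total. By Lemma 4.1, every grid point $z$ satisfies
$$|h(z/N,w)-h(z^\circ/N,w)|\le B:=(3s+1+\ln\kappa)\frac{\bar w}N+6K\epsilon.$$
So, at any fixed size, $h$ varies by at most $2B$ over the grid.

To compare different sizes, take a grid point $z^*$ whose entries differ by at most one. The step from $(z^*/N,w)$ to $(z^*/N,w')$ costs at most $\bar w/N$. Also, any $\mathrm{rm}\in\mathcal C$ can be rounded to a grid point by rounding each entry up or down while preserving the sum. That step costs at most $2\bar w/N$.

We can thus join any two types by rounding both, moving both to $z^*$, and changing the size there. By (2),
$$\operatorname{osc}(h)\le4B+\frac{5\bar w}N+6\epsilon\le\frac{(4\ln\kappa+21)\bar w}N+66\sqrt{\bar w\epsilon}.$$

*Lower bound.* The two examples in the proof of Theorem 4.4 apply unchanged and give $4\sqrt\epsilon$ and $1/N$.

For the logarithm, consider the *support mechanism*. On a report with support $A$, it outputs the uniform distribution on $A$ and charges $1/|A|$. Since rewards sum to one, truthful reporting gives utility zero.

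Suppose that the true reward model has support $A$ and that its positive entries are at least $a$. Consider a report with support $A'$, and put $\rho=|A|/|A'|$. Its loss is
$$\frac1{|A'|}\Big(1-\sum_{x\in A'}\mathrm{rm}(x)\Big)=\frac1{|A'|}\sum_{x\in A\setminus A'}\mathrm{rm}(x)\ge a\max\{\rho-1,0\}\ge a\max\{\ln\rho,0\}.\tag{3}$$
In particular, the mechanism is DSIC.

On $\mathcal R_N$ we may take $a=1/N$. Add the surcharge $(\ln|A|)/N$ to the payment. A misreport saves $(\ln\rho)/N$ in surcharge, which by (3) does not exceed its loss. The new payment is therefore DSIC as well. Support sizes on the grid range from $1$ to $\kappa$, so the gap is $(\ln\kappa)/N$. ∎

## D Omitted Proofs in Section 4.3

We keep the convention for lower bounds from Appendix B.

**Lemma D.1.** *Under the assumptions of Theorem 4.6, there are disjoint $\delta$-dense classes $\mathcal C_0,\mathcal C_1$ and a DSIC mechanism on their union in which every misreport from one class into the other loses at least $\delta/100$.*

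*Proof.* **The Summation Normalization Case.** Let $N=\lceil2/\delta\rceil\le3/\delta$, so that $m\ge4N$. Let $\mathcal C_j$ consist of the reward models whose positive entries are at least $1/(8N)$ and whose support has size $2^l$ for some $l\equiv j\pmod2$. The two classes are disjoint.

To prove density, round a given reward model to $\mathcal R_N$, and let $q\le N$ be the size of the resulting support. Choose $l\equiv j\pmod 2$ with $q\le2^l<4q$. Remove $1/(2N)$ from each positive entry, and spread the removed mass evenly over a set of $2^l$ responses containing the support. Each of them receives between $1/(8N)$ and $1/(2N)$. The result lies in $\mathcal C_j$, within distance $3/(2N)\le\delta$ of the given reward model.

Use the support mechanism with the surcharge $(\ln|A|)/(16N)$. By (3), a misreport loses at least
$$\frac{\max\{\ln\rho,0\}}{8N}-\frac{\ln\rho}{16N}=\frac{|\ln\rho|}{16N}\ge0.$$
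Between the two classes we have $|\ln\rho|\ge\ln2$, so the loss is at least $\delta\ln2/48>\delta/100$.

**The Maximum Normalization Case.** Let $\lambda=\delta/8$. Use the KL-regularized rule with a uniform initial model: output $\pi(x)\propto e^{\mathrm{rm}(x)/\lambda}$ and charge $\lambda\,\mathrm{KL}(\pi\|\mathrm{unif})$. If the truthful report yields $\pi$, a report that yields $\pi'$ has utility
$$\lambda\ln\Big(\frac1m\sum_xe^{\mathrm{rm}(x)/\lambda}\Big)-\lambda\,\mathrm{KL}(\pi'\|\pi).$$
Its loss is therefore $\lambda\,\mathrm{KL}(\pi'\|\pi)\ge0$.

Let $\mathcal C_j$ consist of the reward models for which every $\ln\pi(x)$ is within $1/4$ of $2\mathbb Z+j$. The two classes are disjoint. If $\pi$ and $\pi'$ come from different classes, then $\xi_x=\ln(\pi'(x)/\pi(x))$ satisfies $|\xi_x|\ge1/2$ for every $x$. Consequently,
$$\mathrm{KL}(\pi'\|\pi)=\sum_x\pi'(x)\big(\xi_x-1+e^{-\xi_x}\big)\ge e^{-1/2}-\tfrac12>\tfrac1{10},$$
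and the loss is at least $\delta/80$.

It remains to prove density. Given a reward model, first raise all entries below $4\lambda$ to $4\lambda$. Call the result $\mathrm{rm}$, and let $\pi$ be its output. Round each $\ln\pi(x)$ down to a number $\ell(x)\in2\mathbb Z+j$. Then $M=\sum_xe^{\ell(x)}$ is at most one, and it would exceed one if every $\ell(x)$ were increased by $2$.

Make these increases one coordinate at a time, and stop as soon as $M\ge1$. Each increase adds at most
$$e^2\pi(x)\le e^{2+1/\lambda}/m\le1/4$$
to $M$. At the end, $1\le M\le5/4$ and $|\ell(x)-\ln\pi(x)|\le2$ for all $x$.

Define $\mathrm{rm}'(x)=\mathrm{rm}(x)+\lambda(\ell(x)-\ln\pi(x))-c$, with the constant $c$ chosen so that the maximum is one. Then $|c|\le2\lambda$, so $\|\mathrm{rm}'-\mathrm{rm}\|_\infty\le4\lambda$ and $\mathrm{rm}'\ge0$. The output at $\mathrm{rm}'$ is $e^{\ell(x)}/M$, and $0\le\ln M<1/4$. Hence $\mathrm{rm}'\in\mathcal C_j$, and it lies within $8\lambda=\delta$ of the given reward model. ∎

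**Proof of Theorem 4.6.** Put $r=\sqrt\delta$, so that $r\ge8\delta$. With $\tau$ as in Lemma B.1, define for each integer $l$ the layer
$$\mathcal L_l=\{\mathrm{rm}\in\mathcal C_{l\bmod2}:\ lr-2\delta\le\tau(\mathrm{rm})\le(l+1)r+2\delta\},$$
and let $\mathcal C=\bigcup_l\mathcal L_l$.

Given $\mathrm{rm}\in\mathcal R$, let $l=\lfloor\tau(\mathrm{rm})/r\rfloor$. Some element of $\mathcal C_{l\bmod2}$ lies within distance $\delta$ of $\mathrm{rm}$, and any such element belongs to $\mathcal L_l$. Thus $\mathcal C$ is $\delta$-dense. The same argument shows that the layers with indices $\lfloor1/r\rfloor$ and $\lfloor-1/r\rfloor$ are non-empty.

Adjacent layers lie in different classes. If two layers are $j\ge2$ apart, their values of $\tau$ differ by at least
$$(j-1)r-4\delta\ge(j-\tfrac32)r\ge jr/4.$$
In particular, the layers are disjoint.

Average the output distributions and the payments of the mechanisms in Lemmas B.1 and D.1. Valuations are linear in the distribution, so the losses are averaged too, and the resulting mechanism is DSIC on $\mathcal C$. A misreport into an adjacent layer loses at least $\delta/200$. A misreport into a layer at distance $j\ge2$ loses at least
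$$\frac18\Big(\frac{jr}4\Big)^2=\frac{j^2\delta}{128}\ge\frac{j\delta}{200}.$$
Adding the surcharge $l\delta/200$ on $\mathcal L_l$ therefore preserves DSIC. Two non-empty layers are at least $1/r$ apart, so the gap between the two payments is at least $\delta/(200r)=\sqrt\delta/200$. ∎

## E Omitted Proofs in Section 4.4

**Proof of Corollary 4.7.** Under $p^{AFF}$, group $i$'s utility from an outcome $\theta$ is $\mathrm{ASW}(\theta)-\mathrm{ASW}_{-i}(\theta_{-i})$, where $\mathrm{ASW}$ is evaluated at its true type and the other groups' reports. The second term does not depend on its report, and truthful reporting maximizes the first term up to $\epsilon$. Hence $(\psi,p^{AFF})$ is $\epsilon$-DSIC.

For fixed $t_{-i}$ and $\theta_{\rm init}$, the function $p_i-p_i^{AFF}$ therefore has oscillation at most $\Delta(\mathcal C,\epsilon)$. Taking $g_i$ to be the average of its supremum and infimum proves the first claim.

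If group $i$ reports the constant reward model, then $\mathrm{ASW}$ and $\mathrm{ASW}_{-i}$ differ by a constant. The trained model then maximizes $\mathrm{ASW}_{-i}$ up to $\epsilon$, so $p_i^{AFF}\le\epsilon$ at this report. If $p\ge0$, it follows that $p_i-p_i^{AFF}\ge-\epsilon$ there. The oscillation bound gives $p_i-p_i^{AFF}\ge-\epsilon-\Delta(\mathcal C,\epsilon)$ at every report. ∎
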